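# The Optimal Error of Boosting with Massart Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest error that efficient black-box boosting can reach in the distribution-independent PAC model with Massart noise. Suppose that labels are flipped with probability at most $\eta$, and that a weak learner using $m$ examples has advantage $\gamma<\alpha$ whenever the noise bound is below $1/2-\alpha$. Diakonikolas et al. (2021) boosted such a learner to error $\eta+8\eta\alpha/(1-2\alpha)$. We show that the optimal error is the number $\eta^*$ given by
$$\frac{\eta^*}{1-\eta^*}=\frac{\eta}{1-\eta}\cdot\frac{1+2\alpha}{1-2\alpha}\cdot\frac{1-2\gamma}{1+2\gamma}.$$
A polynomial-time booster attains $\eta^*$ with no additive slack. Reaching $\eta^*-\epsilon$ takes $\exp(\Theta(\epsilon^2m))$ calls to the weak learner, for fixed $\eta,\alpha,\gamma$ and small $\epsilon\ge\sqrt{(\log m)/m}$. The lower bound is unconditional. As an application, a multiplicative error guarantee at one noise rate yields one at every smaller rate.

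## 1 Introduction

### 1.1 Background and Motivation

Without noise, every weak learner can be boosted to arbitrarily small error [Sch90]. With label noise, black-box boosting meets an error floor [KS05]. This paper locates that floor for Massart noise.

**Definition 1.1 (Massart Noise).** A distribution $D$ on $X\times\{\pm1\}$ is *Massart for $f:X\to\{\pm1\}$ with noise bound $\eta<1/2$* if $\Pr[y\ne f(x)\mid x]\le\eta$ almost surely. The *error* of a hypothesis $h$ is $\mathrm{err}_D(h)=\Pr_D[h(x)\ne y]$. Its *function error* is $\Pr_D[h(x)\neq f(x)]$.

**Definition 1.2 (Massart Weak Learner [DIK+21]).** Let $0<\gamma\le\alpha<1/2$. An *$(\alpha,\gamma)$-weak learner* for a class $\mathcal C$ maps $m$ labeled examples to a hypothesis $h$. If the examples are i.i.d. from a Massart distribution $D$ for some $f\in\mathcal C$ with noise bound less than $1/2-\alpha$, then $\mathrm{err}_D(h)\le 1/2-\gamma$ with probability at least $2/3$.

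The restriction $\gamma\le\alpha$ loses nothing, because the noise may be uniform with rate arbitrarily close to $1/2-\alpha$.

**Boosting with Massart Noise.** Diakonikolas, Impagliazzo, Kane, Lei, Sorrell and Tzamos [DIK+21] gave the first booster in this model. Their main theorem guarantees error
$$\eta+\frac{8\eta\alpha}{1-2\alpha}$$
from $O(\log^2(1/\eta)/\gamma^2)$ rounds and $\tilde O(m/(\eta\gamma^2))+\mathrm{poly}(1/\eta,1/\gamma)$ examples. Assuming one-way functions, they also gave a lower bound of about $\eta(1+\alpha/5)$ for $\gamma=\alpha/20$.

These bounds determine the excess over $\eta$ up to a constant factor when $\gamma\le\alpha/20$ and $\alpha$ is bounded away from $1/2$. They do not determine the optimal error for any choice of parameters. The upper bound also does not improve with the accuracy of the weak learner, and it can exceed $1/2$. We therefore ask:

> *Given $\eta$, $\alpha$ and $\gamma$, exactly what error can efficient boosting reach, and what does it cost to go lower?*

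### 1.2 Our Results

Write $\mathrm{odds}(p)=p/(1-p)$. Let $\beta=1/2-\alpha$ be the noise that the weak learner tolerates, and let $\theta=1/2-\gamma$ be its error. We assume $0<\eta<\beta$ throughout. Define the *threshold* $\eta^*$ by
$$\mathrm{odds}(\eta^*)=\mathrm{odds}(\eta)\cdot\frac{\mathrm{odds}(\theta)}{\mathrm{odds}(\beta)}.\tag{1}$$
Running times count a call to the weak learner, or an evaluation of one of its hypotheses, as one step. The notation $\tilde O$ hides factors polylogarithmic in $1/(\gamma\epsilon\delta)$.

**Theorem 1.3 (Main Result).** *Let $D$ be Massart for some $f\in\mathcal C$ with noise bound $\eta$. Given examples from $D$ and black-box access to an $(\alpha,\gamma)$-weak learner for $\mathcal C$, each of the following can be achieved with probability $1-\delta$.*

1. *If $\gamma<\alpha$, error less than $\eta^*$, in time $\mathrm{poly}(m,1/\eta,1/\gamma,1/(\alpha-\gamma),\log(1/\delta))$.*
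2. *For any $\epsilon\in(0,1/2)$, error at most $\eta^*+\epsilon$, using $\tilde O(1/\gamma^2)$ calls and*
$$\tilde O\Big(\frac{\alpha}{\epsilon\gamma^2}\big(m+\epsilon^{-2}+\gamma^{-2}\big)\Big)$$
*examples, in time $\mathrm{poly}(m,1/\epsilon,1/\gamma,\log(1/\delta))$.*

Lemma 2.1 shows that
$$2\eta(\alpha-\gamma)\le\eta^*-\eta\le\frac{4\eta(\alpha-\gamma)}{1-2\alpha}.\tag{2}$$
So the excess error is governed by $\alpha-\gamma$ rather than $\alpha$. It is always less than half the excess in [DIK+21], and the ratio tends to zero as $\gamma\to\alpha$.

For example, suppose that the weak learner has error $11\%$ under $10\%$ noise and that the data have noise bound $0.1\%$. The earlier guarantee is $1.7\%$, whereas $\eta^*<0.112\%$.

Taking $\epsilon=\eta\alpha$ in part 2 already improves the error of [DIK+21], with the same numbers of calls and examples up to logarithmic factors.

Our second result shows that $\eta^*$ is optimal. Section 6 specifies the black-box model.

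**Theorem 1.4 (Cost of Passing the Threshold).** *Fix $\eta$ and $\gamma<\alpha$. There is $\epsilon_1>0$ such that, for all large $m$ and all $\sqrt{(\log m)/m}\le\epsilon\le\epsilon_1$, the number of calls necessary and sufficient for black-box boosting to error $\eta^*-\epsilon$ with probability $2/3$ is $\exp(\Theta(\epsilon^2m))$.*

We also determine the threshold for function error, which is $\min\{1/2,\ \eta^*/(1-\eta)\}$ (Corollary 6.5).

**Application: Transfer to Smaller Noise Rates.** A learner with error $(1+t)\beta<1/2$ at a single noise bound $\beta$ yields a learner with error $(1+2t)\eta$ at every noise bound $\eta<\beta$ (Theorem 7.1).

### 1.3 Overview of Techniques

**The Threshold.** Suppose that the two labels of each point receive weights whose ratio lies in $[\lambda,1/\lambda]$. The odds of a noisy label then grow by a factor of at most $1/\lambda$. So the weak learner can be used as long as $\lambda>\mathrm{odds}(\eta)/\mathrm{odds}(\beta)$. The same reweighting multiplies the error odds of a fixed hypothesis by at most $1/\lambda$. A hypothesis with error $\eta^*$ is therefore a legal answer to every such query.

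**Boosting Algorithm Approach.** We start from Freund's boost-by-majority algorithm [Fre95], which gives weight $w(k)$ to an example with margin $k$. We use the weight $w(k)+\lambda w(-k)$, which always meets the ratio constraint. If $\phi$ is Freund's potential, these weights control the potential $\phi(k)-c\,\phi(-k)$ with $c=\lambda\,\mathrm{odds}(\theta)$. This bounds the error odds of the final vote by essentially $c$, which is (1).

To remove the slack, we run the weak learner slightly above the noise it tolerates. A change of measure shows that it still succeeds with small probability, and that the extra tolerance outweighs the extra error.

**Error Lower Bound.** We hide a set of noisy negative points in a biased random function. The weak learner reveals the target only if its sample has many positive labels overall but few on the hidden set. Otherwise it returns a hypothesis that the booster could have computed alone. Below the threshold, the booster is exponentially unlikely to meet both conditions.

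### 1.4 Comparison with Prior Work

The closest work is [DIK+21], and we know of no later published improvement of its error bound. The need to control the relative weights of the two labels was identified there. Our hard instance adapts their hidden noisy set and their treatment of frequent points. That construction builds on Kalai and Servedio [KS05], who showed that the floor for function error under uniform noise is the noise rate.

Our lower bound differs in three ways. It needs no cryptographic assumption, its weak learner is valid on every Massart distribution it is required to handle, and $m$ is fixed independently of the booster. In exchange, our weak learner needs oracle access to the hidden instance. Both bounds concern black-box boosting only.

The binomial potential and the skipping of low-weight rounds are due to Freund [Fre95]. He later proposed a variant for noisy data [Fre09], motivated by the failure of convex potentials [LS10]. Subtracting a multiple of the loss of the opposite label appears in the noise-corrected losses of [NDRT13]. Section 4 classifies the domain piece by piece, as [DGT19] does for halfspaces. The change of measure in Section 5 is a standard tool, and a related argument is used for parallel boosting in [LWY24].

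Simply adding noise to the labels (Lemma 4.2) gives error approaching $\eta+(1-\gamma/\alpha)(1/2-\eta)$. This is about $1.35\%$ in the example above. Recent work on agnostic boosting [CHP26] and on boostability without noise [BBC+26] concerns different weak learning assumptions.

### 1.5 Organization

Section 2 collects basic tools. Section 3 presents the booster, Section 4 reduces its sample complexity, and Section 5 takes it below $\eta^*$. Section 6 proves the lower bound, and Section 7 gives the application.

## 2 Preliminaries

### 2.1 The Threshold

Let $A=\eta(1-\beta)\theta+(1-\eta)\beta(1-\theta)$. Then (1) says that
$$A\eta^*=\eta(1-\beta)\theta,\qquad A(1-\eta^*)=(1-\eta)\beta(1-\theta).\tag{3}$$

**Lemma 2.1.** *We have $\eta\le\eta^*<\theta$ and $\eta^*-\eta=\eta(1-\eta)(\alpha-\gamma)/A$. The bounds (2) hold.*

*Proof.* The first claim follows from (1) and $\eta<\beta\le\theta$. The identity follows from (3). As a function of $\theta\in[\beta,1/2]$, the quantity $A$ is affine. Its endpoint values $\beta(1-\beta)$ and $(\eta+\beta(1-2\eta))/2$ are at most $1/4$, so $A\le1/4$. Also $A\ge(1-\eta)\beta/2$. These two bounds give (2). ∎

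### 2.2 Querying the Weak Learner

A *measure* is a function $\mu:X\times\{\pm1\}\to[0,1]$. Let $D_\mu$ be the distribution obtained by drawing $(x,y)\sim D$ and keeping it with probability $\mu(x,y)$. Put
$$\lambda_0=\mathrm{odds}(\eta)/\mathrm{odds}(\beta)\in[\eta,1).$$
Call $\mu$ *admissible* if there is $\lambda>\lambda_0$ such that $\mu(x,y)\ge\lambda\mu(x,-y)$ for all $x,y$. In that case, the odds of a noisy label at any point under $D_\mu$ are at most $\mathrm{odds}(\eta)/\lambda<\mathrm{odds}(\beta)$. So the weak learner's guarantee applies to $D_\mu$.

For use in Section 5, we allow the weak learner's success probability to be any known $q>0$. Unless stated otherwise, $q=2/3$.

Suppose that an algorithm will invoke the following routine at most $K$ times. Given $\xi,\delta\in(0,1)$, set
$$R=\lceil16(K+\ln(2/\delta))/q\rceil,\qquad m_1=\lceil2\xi^{-2}\ln(8R/\delta)\rceil.$$

**Routine $\mathtt{Query}(\mu,\tau)$.** Repeat the following *attempt*.

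1. Draw $\lceil8(m+m_1)/\tau\rceil$ examples from $D$, keeping each with probability $\mu(x,y)$. If fewer than $m+m_1$ are kept, return $\bot$.
2. Run the weak learner on the first $m$ kept examples to obtain $h$.
3. If $h$ has empirical error at most $\theta+\xi/2$ on the next $m_1$ kept examples, return $h$.

The algorithm aborts if it would make more than $R$ attempts in total.

**Lemma 2.2.** *Suppose that the measures, which may be chosen adaptively, are admissible. With probability at least $1-\delta$, the algorithm does not abort, every returned $h$ satisfies $\mathrm{err}_{D_\mu}(h)\le\theta+\xi$, and $\bot$ is returned only when $\mathbb E_D[\mu]<\tau$.*

*Proof.* Condition on the history before an attempt. If $\mathbb E_D[\mu]\ge\tau$, the Chernoff bound shows that the attempt returns $\bot$ with probability at most $e^{-m_1}\le\delta/(4R)$. Given that enough examples are kept, they are i.i.d. from $D_\mu$. By Hoeffding's inequality, the empirical error is then within $\xi/2$ of the true error, except with probability $\delta/(4R)$. Over $R$ attempts, these failures have total probability at most $\delta/2$.

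Each attempt ends its invocation with conditional probability at least $q/2$. Hence the probability of aborting is at most $\Pr[\mathrm{Bin}(R,q/2)<K]\le e^{-Rq/16}\le\delta/2$. ∎

## 3 Boosting Algorithm

**Theorem 3.1 (Boosting Theorem).** *Let $\epsilon,\delta\in(0,1)$. Given an $(\alpha,\gamma)$-weak learner with success probability $q$, Algorithm 1 outputs $H$ with $\mathrm{err}_D(H)\le\eta^*+\epsilon$ with probability at least $1-\delta$. It makes $O\big((\gamma^{-2}\log(2/\epsilon)+\log(1/\delta))/q\big)$ calls and runs in time $\mathrm{poly}(m,1/q,1/\gamma,1/\epsilon,\log(1/\delta))$.*

### 3.1 Definitions

Set
$$\lambda=\min\{1,\lambda_0+\epsilon/8\},\quad\xi=\min\{\gamma/2,\epsilon/32\},\quad\bar\theta=\theta+\xi,\quad c=\lambda\,\mathrm{odds}(\bar\theta).$$
On $[0,1/2]$, the function $\mathrm{odds}$ is $4$-Lipschitz and at most $1$. Thus $c\le\lambda_0\,\mathrm{odds}(\theta)+\epsilon/4=\mathrm{odds}(\eta^*)+\epsilon/4$, and so
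$$\frac c{1+c}\le\eta^*+\frac\epsilon4.\tag{4}$$

Let $T$ be the least odd integer that is at least $2\gamma^{-2}\ln(4/\epsilon)$. Let $Z_1,\dots,Z_T$ be independent signs with $\Pr[Z_i=-1]=\bar\theta$. For $0\le j\le T$ and integers $k\equiv j\pmod 2$, define
$$\phi_j(k)=\Pr[k+Z_{j+1}+\dots+Z_T<0],\qquad\Psi_j(k)=\phi_j(k)-c\,\phi_j(-k).$$
For $j<T$, define
$$w_j(k)=\phi_{j+1}(k-1)-\phi_{j+1}(k+1)\in[0,1],\qquad M_j(k)=w_j(k)+\lambda w_j(-k).$$
All of these are efficiently computable from binomial probabilities.

Each point $x$ has a *state* $(j(x),k(x))$, initially $(0,0)$. Giving $x$ the *vote* $v\in\{\pm1\}$ changes its state from $(j,k)$ to $(j+1,k+v)$. The point is *finished* when $j=T$. States are not stored; they are computed when needed from the hypotheses obtained so far. Our potential is
$$\Phi=\mathbb E_{(x,y)\sim D}\big[\Psi_{j(x)}(y\,k(x))\big].$$
By Hoeffding's inequality, its initial value is at most $\phi_0(0)\le e^{-\gamma^2T/2}\le\epsilon/4$.

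### 3.2 Description of Boosting Algorithm

**Algorithm 1.** Set $K=T$ and $\tau=\epsilon/(4T)$. For $j=0,\dots,T-1$:

1. Let $\mu(x,y)=M_j(y\,k(x))/2$.
2. Let $h=\mathtt{Query}(\mu,\tau)$. If the result is $\bot$, let $h$ be the constant $+1$.
3. Give every point $x$ the vote $h(x)$.

Output the majority vote $H(x)=\mathrm{sign}(k(x))$.

### 3.3 Error Bounds

**Lemma 3.2 (One Vote).** *For $j<T$ and $z\in\{\pm1\}$,*
$$\Psi_{j+1}(k+z)-\Psi_j(k)\le M_j(k)\big(\mathbf 1[z=-1]-\bar\theta\big).$$

*Proof.* Since $\phi_j(k)=\bar\theta\phi_{j+1}(k-1)+(1-\bar\theta)\phi_{j+1}(k+1)$, we have
$$\phi_{j+1}(k+z)-\phi_j(k)=w_j(k)\big(\mathbf 1[z=-1]-\bar\theta\big).$$
Apply this identity to $(k,z)$ and to $(-k,-z)$. For $z=+1$, the change in $\Psi$ is
$$-\bar\theta w_j(k)-c(1-\bar\theta)w_j(-k)=-\bar\theta M_j(k),$$
because $c(1-\bar\theta)=\lambda\bar\theta$. For $z=-1$, the change is
$$(1-\bar\theta)w_j(k)+c\bar\theta w_j(-k)\le(1-\bar\theta)M_j(k),$$
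because $c\le\lambda$ and $\bar\theta\le1-\bar\theta$. ∎

**Lemma 3.3 (One Query).** *Let $U$ be a set of unfinished points, and let the measure $\mu(x,y)$ be a positive multiple of $\mathbf 1[x\in U]\,M_{j(x)}(y\,k(x))$. Then $\mu$ is admissible. If $\mathrm{err}_{D_\mu}(h)\le\bar\theta$, then giving each $x\in U$ the vote $h(x)$ does not increase $\Phi$.*

*Proof.* We have $\lambda_0<\lambda\le1$ and $\lambda M_j(-k)=\lambda w_j(-k)+\lambda^2w_j(k)\le M_j(k)$. So $\mu$ is admissible. Apply Lemma 3.2 with $z=y\,h(x)$ and take expectations. The change in $\Phi$ is at most a nonnegative multiple of $\mathrm{err}_{D_\mu}(h)-\bar\theta$. ∎

*Proof of Theorem 3.1.* Assume the event of Lemma 2.2. By Lemma 3.3, a round in which $\mathtt{Query}$ returns a hypothesis does not increase $\Phi$. By Lemma 3.2, a round in which it returns $\bot$ increases $\Phi$ by at most $2\mathbb E_D[\mu]<\epsilon/(2T)$. So $\Phi\le3\epsilon/4$ at the end.

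At that time $k(x)$ is odd, and $\phi_T(y\,k(x))=\mathbf 1[H(x)\ne y]$. Hence
$$\mathrm{err}_D(H)-c\,(1-\mathrm{err}_D(H))=\Phi\le3\epsilon/4.$$
With (4), this gives $\mathrm{err}_D(H)\le\eta^*+\epsilon$. The algorithm makes at most $R$ calls and draws $O(R(m+m_1)/\tau)$ examples. ∎

## 4 Improved Sample Complexity Analysis

This section proves part 2 of Theorem 1.3. Algorithm 1 rejects many examples when its measures are sparse. We show that dense measures suffice to classify half of the distribution, and then repeat on the remainder. A small remainder can be classified less accurately, which offsets the cost of sampling from it.

### 4.1 Classifying Half of the Distribution

A *partial classifier* answers $v\in\{\pm1\}$ on $x$ with probability $p(x,v)$, and otherwise abstains. Its *coverage* is $\mathrm{cov}(p)=\mathbb E_D[p(x,1)+p(x,-1)]$. Its probability of a wrong answer is $\mathrm{wr}(p)=\mathbb E_D[p(x,-y)]$.

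**Lemma 4.1.** *For $\epsilon\in(0,1)$, with probability $1-\delta$ one can efficiently find $p$ with $\mathrm{cov}(p)\ge1/2$ and $\mathrm{wr}(p)\le\eta^*\mathrm{cov}(p)+\epsilon$. This takes $\tilde O(\gamma^{-2})$ calls and*
$$\tilde O\Big(\frac{m+\epsilon^{-2}+\gamma^{-2}}{\gamma^2(\eta+\epsilon)}\Big)$$
*examples.*

*Proof.* Use the definitions of Section 3.1, with $J=\lceil\log_2(4T/\epsilon)\rceil$, $\tau=\lambda/(16J)$ and $K=4TJ$. The *size* of an unfinished point in state $(j,k)$ is $W=\max\{w_j(k),w_j(-k)\}$. For both labels $y$, we have $\lambda W\le M_j(yk)\le2W$.

Perform $4T$ sweeps. At the start of a sweep, let $X_0$ be the set of unfinished points with $W\le2^{-J}$. For $1\le i\le J$, let $X_i$ be the set of those with $2^{-i}<W\le2^{1-i}$. Give every point of $X_0$ the vote $+1$. For each $i\ge1$, invoke $\mathtt{Query}(\mu_i,\tau)$ with
$$\mu_i(x,y)=2^{i-2}\,\mathbf 1[x\in X_i]\,M_{j(x)}(y\,k(x)).$$
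If it returns $h$, give each $x\in X_i$ the vote $h(x)$. Otherwise leave $X_i$ unchanged. Assume the event of Lemma 2.2.

*Coverage.* On $X_i$ we have $\lambda/4\le\mu_i\le1$. So $\bot$ is returned only if $X_i$ has mass less than $1/(4J)$. Suppose that the unfinished points have mass more than $1/2$ at the end. Then every sweep gave votes to a set of mass more than $1/4$, so $\mathbb E[j(x)]>T$, which is impossible.

Using the final states, let $p(x,v)=\phi_{j(x)}(-v\,k(x))$. This is a partial classifier. Indeed, $V=Z_{j+1}+\dots+Z_T$ stochastically dominates $-V$, so
$$\phi_j(-k)+\phi_j(k)=\Pr[V<k]+\Pr[V<-k]\le\Pr[V<k]+\Pr[V>k]\le1.$$
The sum equals $1$ on finished points, so $\mathrm{cov}(p)\ge1/2$.

*Error.* By Lemma 3.3, votes from returned hypotheses do not increase $\Phi$. A point receives at most $T$ votes as a member of $X_0$. By Lemma 3.2, each raises its $\Psi$ by at most $2^{1-J}\le\epsilon/(2T)$. At the end, therefore,
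$$\mathrm{wr}(p)-c\,(\mathrm{cov}(p)-\mathrm{wr}(p))=\Phi\le3\epsilon/4,$$
and (4) gives the claimed bound.

*Cost.* There are at most $R=\tilde O(\gamma^{-2})$ attempts, each drawing $O((m+m_1)J/\lambda)$ examples. Finally, $\lambda\ge(\eta+\epsilon)/8$. ∎

### 4.2 Classifying the Remainder

**Lemma 4.2 (Adding Noise).** *For $\alpha\le\alpha'<1/2$, one call to an $(\alpha,\gamma)$-weak learner implements an $(\alpha',\gamma\alpha'/\alpha)$-weak learner with the same sample size.*

*Proof.* Flip each label independently with probability $(1-\alpha/\alpha')/2$ before the call. This multiplies $\mathbb E[y\mid x]$ by $\alpha/\alpha'$. A noise bound below $1/2-\alpha'$ becomes one below $1/2-\alpha$. Advantage $\gamma$ on the new labels is advantage $\gamma\alpha'/\alpha$ on the old ones. ∎

*Proof of Theorem 1.3, part 2.* Let $L=\lceil\log_2(4/\epsilon)\rceil\ge3$ and $\epsilon_0=\epsilon/(40L)$. We build a list of partial classifiers, to be tried in order with independent randomness. Let $r(x)$ be the probability that the current list abstains on $x$, and let $a=\mathbb E_D[r(x)]$. Since $r$ ignores the label, $D_r$ has noise bound $\eta$. Run at most $L$ stages of the following form.

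1. Compute an empirical estimate $\hat a$ of $a$ to within $\epsilon_0$. Stop if $\hat a\le2\epsilon_0$.
2. Set $b=\epsilon_0/\hat a$ and $\alpha'=\max\{\alpha,\min\{b/\eta,1/4\}\}$. Stop if $\eta\ge1/2-\alpha'$.
3. Apply Lemma 4.1 to $D_r$ with accuracy $b$, using the weak learner of Lemma 4.2. Append the result to the list.

If the final list abstains, answer with a fair coin. We give each estimate, each use of Lemma 4.1 and each bound on rejection sampling a failure probability of $\delta/(4L)$, and assume that none fails. Whenever step 2 is reached,
$$\epsilon_0\le b<1/2\qquad\text{and}\qquad\epsilon_0/2\le ab\le3\epsilon_0/2.$$

*Error.* If $\alpha'=\alpha$, the threshold in step 3 is $\eta^*$. Otherwise $\alpha'=\min\{b/\eta,1/4\}$, and by (2) the threshold is at most $\eta+8\eta\alpha'\le\eta^*+8b$. So a stage that produces $p$ answers on mass $a\cdot\mathrm{cov}(p)$, and errs on mass at most
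$$\eta^*a\cdot\mathrm{cov}(p)+9ab\le\eta^*a\cdot\mathrm{cov}(p)+14\epsilon_0.$$

The coin errs on mass $a/2$, for the final value of $a$. There are three cases.

- After a stop in step 1, $a/2\le3\epsilon_0/2$.
- After a stop in step 2, we have $\alpha'>\alpha$. So $\alpha'\le1/4$, $\eta\ge1/4$ and $\alpha'\le4b$. Hence $a/2\le a(\eta+4b)\le\eta^*a+6\epsilon_0$.
- After $L$ full stages, $a/2\le2^{-L-1}\le\epsilon/8$.

The total error is thus at most $\eta^*+14L\epsilon_0+\epsilon/8\le\eta^*+\epsilon/2$.

To obtain a deterministic hypothesis, let $g(x)$ be the probability that this classifier answers $+1$. Let $h_t(x)=+1$ exactly when $g(x)>t$. The average of $\mathrm{err}_D(h_t)$ over $t\in[0,1]$ is the error just bounded. The family $\{h_t\}$ has VC dimension at most $1$. So empirical minimization on $O(\epsilon^{-2}\log(2/\delta))$ fresh examples finds a member with error at most $\eta^*+\epsilon$, except with probability $\delta/4$.

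*Cost.* Each stage makes $\tilde O(\gamma^{-2})$ calls. An example from $D_r$ costs $1/a\le2b/\epsilon_0$ examples from $D$ in expectation. By Lemma 4.1 and the Chernoff bound, step 3 uses
$$\tilde O\Big(\frac{m+\epsilon^{-2}+\gamma^{-2}}{\epsilon\gamma^2}\cdot\Big(\frac\alpha{\alpha'}\Big)^2\frac b{\eta+b}\Big)$$
examples from $D$. We have $b/(\eta+b)\le\min\{b/\eta,1\}\le4\alpha'$, so the last two factors multiply to at most $4\alpha$. The estimates and the final selection use $\tilde O(\epsilon^{-2})$ further examples. ∎

## 5 Boosting Below the Threshold

In this section $\gamma<\alpha$, and we put $\kappa=\eta(\alpha-\gamma)/4$.

**Theorem 5.1.** *For every $s\in(0,\gamma]$, error at most $\eta^*-\kappa s$ can be reached with probability $1-\delta$ using*
$$e^{s^2m}\cdot O\big(\gamma^{-2}\log(1/(\kappa s))+\log(1/\delta)\big)$$
*calls, in time $\mathrm{poly}(e^{s^2m},m,1/(\kappa s),\log(1/\delta))$.*

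Define
$$\beta_s=\frac{\beta+s\beta}{1+s\beta},\qquad\theta_s=\frac{\theta+s\beta}{1+s\beta}.$$
Then $\beta<\beta_s<\theta_s\le\theta+s\beta\le1/2-\gamma/2$.

**Lemma 5.2 (Exceeding the Tolerance).** *Let $G$ be Massart for $f\in\mathcal C$ with noise bound less than $\beta_s$. On $m$ examples from $G$, the weak learner returns $h$ with $\mathrm{err}_G(h)\le\theta_s$ with probability at least $\frac49e^{-s^2m}$.*

*Proof.* For the analysis only, obtain $G'$ from $G$ by dividing the weight of every example with $y\ne f(x)$ by $1+s$ and renormalizing. Since $\mathrm{odds}(\beta_s)=(1+s)\,\mathrm{odds}(\beta)$, the distribution $G'$ has noise bound less than $\beta$. With $u=\Pr_{G'}[y\ne f(x)]\le\beta$, we have
$$\frac{dG}{dG'}(x,y)=\frac{1+s\,\mathbf 1[y\ne f(x)]}{1+su}.$$

Let $E$ be the event that the weak learner's output satisfies $\mathrm{err}_{G'}(h)\le\theta$. On $E$, we have $\mathrm{err}_G(h)\le(\theta+su)/(1+su)\le\theta_s$. Moreover,
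$$\mathbb E_G\Big[\Big(\frac{dG'}{dG}\Big)^2\Big]=(1+su)\Big(1-u+\frac u{1+s}\Big)=1+\frac{s^2u(1-u)}{1+s}\le e^{s^2}.$$
The Cauchy–Schwarz inequality, applied over the sample and the weak learner's coins, gives
$$(2/3)^2\le\Pr_{(G')^m}[E]^2\le e^{s^2m}\Pr_{G^m}[E].\qquad∎$$

*Proof of Theorem 5.1.* By Lemma 5.2, the weak learner is also a $(1/2-\beta_s,\,1/2-\theta_s)$-weak learner with success probability $q=\frac49e^{-s^2m}$. Its advantage in this role is at least $\gamma/2$. By (1), the corresponding threshold $\eta^*_s$ satisfies
$$\frac{\mathrm{odds}(\eta_s^*)}{\mathrm{odds}(\eta^*)}=\frac{\theta+s\beta}{\theta(1+s)}=1-v,\qquad\text{where }v=\frac{s(\alpha-\gamma)}{\theta(1+s)}\ge s(\alpha-\gamma).$$
Hence
$$\eta^*-\eta_s^*=\frac{v\,\eta^*(1-\eta^*)}{1-v\eta^*}\ge\frac{v\eta}2\ge2\kappa s.$$
Apply Theorem 3.1 with these parameters and accuracy $\kappa s$. ∎

Taking $s=\min\{\gamma,m^{-1/2}\}$ proves part 1 of Theorem 1.3.

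## 6 Lower Bound on Error for Massart Boosting

### 6.1 Lower Bound Preliminaries

A *black-box booster* knows the domain $X$ and the parameters $\eta,\alpha,\gamma,m$, but not the class $\mathcal C$. Its computation is unrestricted. In each call it submits any sequence of $m$ labeled points and receives the whole truth table of the weak hypothesis. It may therefore reuse, relabel or invent examples.

In this section $d=\alpha-\gamma=\theta-\beta$ is positive. Put
$$k_0=\Big\lceil\frac{\ln(40/d)}{2\alpha^2}\Big\rceil,\qquad c_0=\frac{A^2d^2}{240(k_0+1)}.$$
Since $A\ge\eta/4$ and $\alpha\ge d$, the quantity $1/c_0$ is polynomially bounded in $1/\eta$ and $1/d$.

### 6.2 Adversarial Massart Distribution

Choose $\pi,\zeta\in(0,1/2]$ and $\nu\in[0,\eta]$ such that
$$P:=\pi(1-\nu)+\zeta\eta\quad\text{satisfies}\quad\eta\le P<\eta^*.$$
Let $\Delta=\zeta(\eta^*-P)$. Let $|X|=N$, and assign each point an independent type:

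| Type | Probability | $f(x)$ | Flip probability |
|---|---|---|---|
| positive | $\pi$ | $+1$ | $\nu$ |
| marked | $\zeta$ | $-1$ | $\eta$ |
| plain | $1-\pi-\zeta$ | $-1$ | $0$ |

Let $\mathcal C=\{f\}$, and let $D$ have the uniform marginal and these flip probabilities. Averaged over its type, a point receives the label $+1$ with probability $P$.

### 6.3 Adversarial Weak Learner

Let $m\ge2$ and $n=\lfloor m/2\rfloor$. The weak learner takes two disjoint blocks of $n$ examples from its input. Let $B$ be the set of points that occur at least $k_0$ times in the first block. The *default hypothesis* $h_0$ gives each point of $B$ its majority label in that block, with ties broken as $-1$. It gives all other points the label $-1$.

Let $S'$ be the list of examples in the second block with $x\notin B$. Let $n_x$ be the number of occurrences of $x$ in $S'$. The weak learner returns $f$ if all four tests below pass, and returns $h_0$ otherwise.

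- **(T1)** $|S'|\ge dn/3-2\sqrt n$.
- **(T2)** $\sum_{(x,y)\in S'}(\mathbf 1[y=1]-\theta)\ge-2\sqrt n$.
- **(T3)** $\sum_xn_x^2\le20(k_0+1)n$.
- **(T4)** $Y:=\sum_{(x,y)\in S'}\mathbf 1[x\text{ is marked}]\,(\mathbf 1[y=1]-\beta)\le2\sqrt n$.

Neither $h_0$ nor the first three tests depend on the types.

**Lemma 6.1 (Validity).** *For every assignment of types, this is an $(\alpha,\gamma)$-weak learner for $\{f\}$.*

*Proof.* Let the input be i.i.d. from a distribution $G$ that is Massart for $f$ with noise bound at most $\beta$. Since $\mathrm{err}_G(f)\le\beta<\theta$, the learner fails only if $\mathrm{err}_G(h_0)>\theta$ and some test fails.

First consider (T3). Let $g_x$ be the mass of $x$ under $G$. If $g_x>0$ and $V\sim\mathrm{Bin}(n,g_x)$, then
$$\Pr[x\notin B]=\Pr[V+1\le k_0]\le k_0\,\mathbb E\Big[\frac1{V+1}\Big]\le\frac{k_0}{ng_x}.$$
Therefore
$$\mathbb E\sum_xn_x^2\le\sum_x\Pr[x\notin B]\,(ng_x+n^2g_x^2)\le(k_0+1)n.$$
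By Markov's inequality, (T3) fails with probability at most $1/20$.

Next condition on the unlabeled points of the first block, which determine $B$. By Hoeffding's inequality, each $x\in B$ has $h_0(x)\ne f(x)$ with probability at most $e^{-2\alpha^2k_0}\le d/40$. By Markov's inequality, except with probability $1/20$,
$$\Pr_G[x\in B,\ h_0(x)\ne f(x)]\le\tfrac d2\Pr_G[x\in B].\tag{5}$$

Now fix a first block for which (5) holds and $\mathrm{err}_G(h_0)>\theta$. Then
$$\theta<(\beta+d/2)\Pr_G[x\in B]+\Pr_G[x\notin B,\ y=1],$$
which rearranges to
$$\Pr_G[x\notin B,\ y=1]-\theta\Pr_G[x\notin B]>\tfrac d2\Pr_G[x\in B].$$
So the sum in (T2) has nonnegative mean. The same inequality gives $\Pr_G[x\notin B]\ge d/(2+d)\ge d/3$, so $\mathbb E|S'|\ge dn/3$. Marked points have $f(x)=-1$, so $\mathbb E\,Y\le0$.

Each of these three statistics is a sum of $n$ independent terms, each confined to an interval of length $1$. By Hoeffding's inequality, each of (T1), (T2) and (T4) fails with probability at most $e^{-8}$. The total failure probability is at most $1/10+3e^{-8}<1/3$. ∎

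**Lemma 6.2 (The Tests Are Hard to Pass).** *Assume $c_0\Delta^2m\ge5$. Condition on a sequence of examples from $D$ whose points are distinct. Then any fixed input passes all four tests with probability at most $\exp(-2c_0\Delta^2m)$ over the types.*

*Proof.* The types remain independent after conditioning. A point is marked with probability $z_+=\zeta\eta/P$ if it was seen with label $+1$. The probability is $z_-=\zeta(1-\eta)/(1-P)$ if it was seen with label $-1$, and $\zeta$ if it was not seen. Since $P\ge\eta$, we have $z_+\le\zeta\le z_-\le1$.

We may assume that the input passes (T1)–(T3). Since $n\ge m/3$, the hypothesis of the lemma gives $Ad\Delta\sqrt n\ge8$. In particular $d\sqrt n\ge32$, so (T1) gives $|S'|\ge dn/4$.

By (T2), the list $S'$ has $\theta|S'|+t$ positive labels and $(1-\theta)|S'|-t$ negative labels, for some $t\ge-2\sqrt n$. Therefore, using (3),
$$\begin{aligned}\mathbb E\,Y&\ge z_+(1-\beta)\big(\theta|S'|+t\big)-z_-\beta\big((1-\theta)|S'|-t\big)\\&\ge\zeta A\Big(\frac{\eta^*}P-\frac{1-\eta^*}{1-P}\Big)|S'|-2\sqrt n\\&=\frac{A\Delta}{P(1-P)}|S'|-2\sqrt n\\&\ge Ad\Delta n-2\sqrt n.\end{aligned}$$
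So (T4) requires $Y$ to fall below its mean by at least $Ad\Delta n-4\sqrt n\ge Ad\Delta n/2$.

Grouped by points, $Y$ is a sum of independent terms, and the term of $x$ lies in an interval of length at most $n_x$. By Hoeffding's inequality and (T3), the probability of this deviation is at most
$$\exp\Big(-\frac{2(Ad\Delta n/2)^2}{20(k_0+1)n}\Big)\le\exp(-2c_0\Delta^2m).\qquad∎$$

### 6.4 Lower Bound for Black-Box Massart Boosting

**Theorem 6.3 (Error Lower Bound).** *Assume $c_0\Delta^2m\ge5$. Suppose that a black-box booster draws at most $\sqrt N/10$ examples and makes at most $\exp(c_0\Delta^2m)$ calls to the weak learner above. With probability at least $9/10$ over the types and the run, its output has error at least $P-3/\sqrt N$ and function error at least $\pi-3/\sqrt N$.*

*Proof.* We may assume that the booster draws all its examples at the start. Their points are distinct except with probability $1/200$. Condition on such examples and on the booster's coins.

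Consider the *default run*, in which every call is answered by its default hypothesis. Its inputs to the weak learner and its output $H$ are now fixed. By Lemma 6.2 and a union bound, some input of this run passes all four tests with probability at most $\exp(-c_0\Delta^2m)\le e^{-5}$. If none does, the real run coincides with the default run, by induction on the calls.

For unseen points $x$, the quantities $\Pr[y\ne H(x)\mid x]\in[0,1]$ are independent functions of the types. Each has mean $P$ or $1-P$, and hence at least $P$. By Hoeffding's inequality, their sum is at least $P(N-\sqrt N/10)-2\sqrt N$, except with probability $e^{-8}$. This gives $\mathrm{err}_D(H)\ge P-3/\sqrt N$.

The same argument applies to the indicators $\mathbf 1[H(x)\ne f(x)]$, whose means are at least $\pi$. The failure probabilities sum to less than $1/10$. ∎

**Corollary 6.4.** *Let $0<\epsilon\le\eta^*-\eta$, $\zeta\in(0,1/2]$ and $N>36/\epsilon^2$, and assume $c_0\zeta^2\epsilon^2m\ge20$. A black-box booster that draws at most $\sqrt N/10$ examples and guarantees error $\eta^*-\epsilon$ with probability $2/3$ must make more than $\exp(c_0\zeta^2\epsilon^2m/4)$ calls.*

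*Proof.* Apply Theorem 6.3 with $\nu=0$, $P=\eta^*-\epsilon/2$ and $\pi=P-\zeta\eta$, so that $\Delta=\zeta\epsilon/2$. The weak learner is valid by Lemma 6.1. ∎

In this instance the expected fraction of flipped labels is $\zeta\eta$. So the threshold persists when only a small fraction of the points are noisy.

*Proof of Theorem 1.4.* Let $\epsilon_1=\kappa\gamma$, which is at most $\eta^*-\eta$ by (2). Corollary 6.4 with $\zeta=1/2$ gives the lower bound for large $m$. It applies to any budget of examples once the domain is large enough.

Theorem 5.1 with $s=\epsilon/\kappa$ gives the upper bound $\exp(\epsilon^2m/\kappa^2)\cdot O(\log(1/\epsilon))$, with a number of examples independent of the domain. This is $\exp(O(\epsilon^2m))$ because $\epsilon^2m\ge\log m$. ∎

**Corollary 6.5 (Function Error).** *Fix $\eta$ and $\gamma<\alpha$, and let $\pi^*=\min\{1/2,\eta^*/(1-\eta)\}$. Function error $\pi^*$ is achievable in polynomial time, by a fair coin if $\pi^*=1/2$. Guaranteeing any smaller constant requires $\exp(\Omega(m))$ calls on sufficiently large domains.*

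*Proof.* As observed in [DIK+21], $\mathrm{err}_D(h)\ge(1-\eta)\Pr[h(x)\ne f(x)]$, because each label is correct with probability at least $1-\eta$. So Theorem 1.3 gives the upper bound.

For the lower bound, take any $\pi\in(\eta^*,\pi^*)$. Then $\pi(1-\eta)<\eta^*<\pi$, so some $\nu\in[0,\eta]$ satisfies $\eta<\pi(1-\nu)<\eta^*$. Choose a constant $\zeta>0$ small enough that $P<\eta^*$, and apply Theorem 6.3. ∎

## 7 Application: Transfer to Smaller Noise Rates

**Theorem 7.1.** *Let $t>0$ and $(1+t)\beta<1/2$. Suppose that $\mathcal C$ has a learner that uses $m$ examples and, with probability $2/3$, achieves error $(1+t)\beta$ under Massart noise with bound $\beta$. Then for every $\eta\in(0,\beta)$, the class $\mathcal C$ can be learned to error $(1+2t)\eta$ under noise bound $\eta$, with probability $1-\delta$. The running time is polynomial in $m$, $1/\eta$, $1/t$, $1/(1-2(1+t)\beta)$ and $\log(1/\delta)$.*

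*Proof.* The learner is an $(\alpha,\gamma)$-weak learner with $1-2\alpha=2\beta$ and $\alpha-\gamma=t\beta$. By (2), $\eta^*\le(1+2t)\eta$. Apply part 1 of Theorem 1.3. ∎

From the same learner, the main theorem of [DIK+21] gives error $(2/\beta-3)\eta$. That factor grows without bound as $\beta\to0$, however small $t$ is.
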